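\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lm}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\DD}{\mathcal D}

\begin{document}

\title{Exact worst-case accuracy of reordered Nekrasov bounds\\ for diagonally dominant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinity norm bounds of Cvetkovi\'c, Dai, Doroslova\v cki and Li for the inverse of a Nekrasov matrix depend on the ordering of the indices. We determine their worst-case accuracy under the best ordering, for diagonally dominant $H$-matrices $A$ of arbitrary order with $\|\langle A\rangle^{-1}|D|\|_\infty\le\kappa$, where $\langle A\rangle$ is the comparison matrix and $D$ the diagonal of $A$. In the worst case, their first bound exceeds $\|\langle A\rangle^{-1}\|_\infty$ by exactly the factor $\max_{m\in\mathbb N}(\kappa/m)^m\sim\e^{\kappa/\e}$. For $\kappa\ge9/2$, Kolotilina's refinement has the smallest worst-case factor among all bounds that use the entries above the diagonal only through their absolute row sums, and its gain tends to $\e^{1/\e}$. For unit diagonal and fixed order $n$, the worst value of these bounds grows like $\kappa^{\lfloor n/2\rfloor}$, even if each row may use its own ordering.
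\end{abstract}

\section{Introduction}

We write $N=\{1,\dots,n\}$, $n\ge2$, for the index set, $I$ for the identity matrix and $\one$ for the vector of ones. A matrix $A=[a_{ij}]\in\mathbb C^{n,n}$ is split as $A=D-L-U$, with $D$ diagonal, $L$ strictly lower and $U$ strictly upper triangular. Its comparison matrix is $\langle A\rangle=|D|-|L|-|U|$. When $D$ is nonsingular, we put
$$h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,\qquad
z_i(A)=1+\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A),\qquad i\in N.$$

\begin{definition}
$A$ is an $H$-matrix if $\langle A\rangle$ has a nonnegative inverse. It is a Nekrasov matrix if $|a_{ii}|>h_i(A)$ for all $i\in N$.
\end{definition}

Strictly diagonally dominant (SDD) matrices are Nekrasov matrices, and Nekrasov matrices are $H$-matrices, see \cite{Szulc}. Every $H$-matrix satisfies $|A^{-1}|\le\langle A\rangle^{-1}$, see \cite{BP}. Of the following three bounds, the first two are due to Cvetkovi\'c, Dai, Doroslova\v cki and Li \cite{CDDL}. The third, which refines both, is due to Kolotilina \cite{K13}.

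\begin{theorem}
If $A$ is a Nekrasov matrix, then $\|A^{-1}\|_\infty$ is at most each of the numbers
$$\beta_1(A)=\frac{\max_i z_i(A)/|a_{ii}|}{1-\max_i h_i(A)/|a_{ii}|},\quad
\beta_2(A)=\frac{\max_i z_i(A)}{\min_i(|a_{ii}|-h_i(A))},\quad
\beta_K(A)=\max_i\frac{z_i(A)}{|a_{ii}|-h_i(A)}.$$
\end{theorem}

Refinements involving a parameter were given in \cite{LPGL}. It is observed in \cite{CDDL} that the bounds may also be applied to $PAP^T$, where $P$ is a permutation matrix, and two permutations are combined row by row in \cite{CKN,K19,WG}. These papers compare one bound with another. We ask instead how close to the true norm one can get by refining the formula and choosing the best permutation. The refinements that we allow are the following.

\begin{definition}
A lumped bound is a function $\beta$ on the Nekrasov matrices such that $\beta(A)\ge\|A^{-1}\|_\infty$ and $\beta(A)$ depends only on $D$, $L$ and $|U|\one$. We put $\beta(A)=\infty$ if $A$ is not a Nekrasov matrix.
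\end{definition}

Every bound for Nekrasov matrices that is built from the numbers $|a_{ii}|$, $h_i(A)$, $z_i(A)$ and the absolute row sums is lumped. This includes $\beta_1$, $\beta_2$, $\beta_K$ and the bounds of \cite{LPGL}. It does not include bounds that use individual entries of $U$, such as the scaling bounds of \cite{OP}. Some restriction is needed, since $\|A^{-1}\|_\infty$ is itself a bound.

\begin{definition}
Let $\DD$ be the class of $H$-matrices, of all orders, with $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. For $A\in\DD$ let
$$\mu(A)=\|\langle A\rangle^{-1}\|_\infty,\qquad \kappa(A)=\|\langle A\rangle^{-1}|D|\|_\infty .$$
The worst-case factor of a lumped bound $\beta$ is
$$W_\beta(\kappa)=\sup\Big\{\min_P\frac{\beta(PAP^T)}{\mu(A)}:\ A\in\DD,\ \kappa(A)\le\kappa\Big\},\qquad\kappa\ge1.$$
\end{definition}

The class $\DD$ consists of the weakly chained diagonally dominant matrices, see \cite{Az}, and it contains all SDD matrices. The number $2\kappa(A)-1$ is Skeel's condition number of $\langle A\rangle$, and $\kappa(A)=\mu(A)$ when $|D|=I$. We compare with $\mu(A)$ because no bound that depends only on the moduli of the entries can be smaller. All matrices in our lower bounds satisfy $A=\langle A\rangle$, so for them $\mu(A)=\|A^{-1}\|_\infty$.

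We will compute $W_{\beta_1}(\kappa)$ for all $\kappa\ge1$, and the minimum of $W_\beta(\kappa)$ over all lumped bounds for $\kappa\ge9/2$. Both grow like $\e^{\kappa/\e}$, and their ratio tends to $\e^{1/\e}=1.4446\ldots$ We know of no earlier published estimate of these factors, from above or from below.

Two ideas that we use come from the literature on Markov decision processes. Bounds of the form $\beta_K$ appear there as bounds for expected costs \cite{MLG,QK}. The greedy ordering in Theorem~\ref{upper}(a) is essentially the Dijkstra sweep of McMahan, Likhachev and Gordon \cite{MLG}; our contribution is its sharp analysis.

\section{New estimations}

For $s\ge0$, $\kappa\ge1$ and integers $p\ge0$, let
$$\Phi_p(s)=\max\big(\{1\}\cup\{(s/m)^m:m=1,\dots,p\}\big),\quad
\Phi(s)=\max_p\Phi_p(s),\quad
\Psi(\kappa)=\min_{d>0}\frac{\Phi(\kappa-1+d)}{d}.$$
Our first theorem says what a good ordering achieves.

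\begin{theorem}\label{upper}
Let $A\in\DD$ have order $n$, and let $\kappa(A)\le\kappa$.

(a) In $O(n^2)$ arithmetic operations one can find a permutation matrix $P$ with
$$\beta_1(PAP^T)\le\Phi_{\lfloor n/2\rfloor}(\kappa)\,\mu(A).$$

(b) There is a permutation matrix $P$ with $\beta_K(PAP^T)\le\Psi(\kappa)\,\mu(A)$.
\end{theorem}

The main result is that, when the order is unrestricted, neither a better permutation nor a better lumped bound can do more.

\begin{theorem}\label{main}
(a) $W_{\beta_1}(\kappa)=\Phi(\kappa)$ for $\kappa\ge1$, and $W_{\beta_2}(\kappa)=\infty$ for $\kappa\ge2$.

(b) For $\kappa\ge9/2$ and every lumped bound $\beta$,
$$W_\beta(\kappa)\ge W_{\beta_K}(\kappa)=\Psi(\kappa).$$

(c) As $\kappa\to\infty$, $W_{\beta_1}(\kappa)\sim\e^{\kappa/\e}$ and $W_{\beta_K}(\kappa)\sim\e^{(\kappa-1)/\e}$.
\end{theorem}

To treat several permutations at once, we keep the labels of the indices and describe a permutation by an ordering $\prec$ of $N$. We add an index $0$, which precedes all others. For $A\in\DD$ and distinct $i,j\in N$, put
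$$c_i=\frac1{|a_{ii}|},\qquad q_{ij}=\frac{|a_{ij}|}{|a_{ii}|},\qquad q_{ii}=0,\qquad q_{i0}=1-\sum_{k\in N}q_{ik}\ge0,$$
and let $Q=[q_{ij}]_{i,j\in N}$. Given $\prec$, define $g_0=1$, $y_0=0$ and
\begin{equation}\label{gy}
g_i=\sum_{j\prec i}q_{ij}g_j,\qquad y_i=c_i+\sum_{j\prec i}q_{ij}y_j,\qquad i\in N.
\end{equation}
These are the recursions for $1-h_i/|a_{ii}|$ and $z_i/|a_{ii}|$ in the reordered matrix. Hence that matrix is a Nekrasov matrix if and only if all $g_i>0$, and
$$\beta_1=\frac{\max_{i\in N}y_i}{\min_{i\in N}g_i},\qquad \beta_K=\max_{i\in N}\frac{y_i}{g_i},$$
where division by zero gives $\infty$.

Further, let $t=(I-Q)^{-1}c$ and $\tau=(I-Q)^{-1}\one$, with $t_0=\tau_0=0$. Then $\mu(A)=\max_it_i$, $\kappa(A)=\max_i\tau_i$, and
\begin{equation}\label{drift}
\sum_{j=0}^nq_{ij}(t_i-t_j)=c_i,\qquad\sum_{j=0}^nq_{ij}(\tau_i-\tau_j)=1,\qquad i\in N.
\end{equation}
Induction along $\prec$ gives
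\begin{equation}\label{sandwich}
y_i\le t_i\le y_i+(1-g_i)\mu(A).
\end{equation}
Applying (\ref{sandwich}) at an index where $t_i=\mu(A)$, we obtain
$$\mu(A)\le\beta_*(A):=\max_{i\in N}\min_{\prec}\frac{y_i}{g_i}\le\min_P\beta_K(PAP^T).$$
The bound $\beta_*$ is the row-by-row idea of \cite{CKN,K19,WG}, with all $n!$ permutations available instead of two.

\begin{theorem}\label{fixed}
Let $F_n(\kappa)$ and $F_n^*(\kappa)$ be the suprema of $\min_P\beta_K(PAP^T)$ and of $\beta_*(A)$ over all $A\in\DD$ of order $n$ with $|D|=I$ and $\mu(A)\le\kappa$. Let $m=\lfloor n/2\rfloor$ and suppose that $d=\kappa/m\ge1$. Then
\begin{equation}\label{two}
d\Big(\frac{2d^2}{3d-1}\Big)^{m-1}\le F_n^*(\kappa)\le F_n(\kappa)\le n\,\Phi_m(\kappa).
\end{equation}
The last inequality also holds with $\beta_1$, which here equals $\beta_2$, in place of $\beta_K$. If $n=2m$ is fixed and $\kappa\to\infty$, then
\begin{equation}\label{asym}
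F_n^*(\kappa)\sim F_n(\kappa)\sim\Big(\frac23\Big)^{m-1}\Big(\frac\kappa m\Big)^m .
\end{equation}
\end{theorem}

The proofs rest on four lemmas.

\begin{lm}\label{phi}
The function $\Phi$ is continuous and nondecreasing, and
\begin{equation}\label{amgm}
\max\{1,r-s\}\,\Phi_p(s)\le\Phi_{p+1}(r),\qquad 0\le s\le r.
\end{equation}
Moreover, $\Phi(s)\sim\e^{s/\e}$ as $s\to\infty$, and $\Phi(\kappa-1)\le\Psi(\kappa)\le\e^{(\kappa-1)/\e}$.
\end{lm}

\noindent{\em Proof:} Terms with $m\ge s$ are at most $1$, so locally $\Phi$ is a maximum of finitely many continuous nondecreasing functions. The inequality of arithmetic and geometric means gives $(r-s)(s/m)^m\le(r/(m+1))^{m+1}$. Together with $r-s\le r$, this proves (\ref{amgm}).

The function $x\mapsto x\ln(s/x)$ has its maximum $s/\e$ at $x=s/\e$, and its second derivative is $-1/x$. Therefore $s/\e-O(1/s)\le\ln\Phi(s)\le s/\e$. In particular, the minimum defining $\Psi$ is attained. The estimates of $\Psi$ follow from (\ref{amgm}) and from the choice $d=\e$. $\Box$

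\begin{lm}\label{b}
Let $A\in\DD$, with the indices labelled so that $\tau_1\le\dots\le\tau_n$. There are numbers $1=b_0\le b_1\le\dots\le b_n\le\Phi_{\lfloor n/2\rfloor}(\kappa(A))$ such that
\begin{equation}\label{bineq}
\sum_{j=0}^{i-1}\frac{q_{ij}}{b_j}\ge\frac1{b_i},\qquad i\in N.
\end{equation}
\end{lm}

\noindent{\em Proof:} For $0\le j<i\le n-1$ put
$$\rho_{ji}=\max\Big\{1,\frac{\tau_{i+1}-\tau_j}{1+\tau_{i+1}-\tau_i}\Big\},\qquad b_i=\max_{j<i}b_j\rho_{ji},$$
and let $b_n=b_{n-1}$. The sequence $b_i$ is nondecreasing, and (\ref{bineq}) holds for $i=n$ because $\sum_{j<n}q_{nj}=1$. For $i<n$, (\ref{drift}) gives
$$\sum_{j=0}^nq_{ij}(\tau_{i+1}-\tau_j)=1+\tau_{i+1}-\tau_i .$$
Since $q_{ii}=0$, the terms with $j\ge i$ are nonpositive. Thus $\sum_{j<i}q_{ij}\rho_{ji}\ge1$, and (\ref{bineq}) follows from $1/b_j\ge\rho_{ji}/b_i$.

It remains to estimate $b_{n-1}$. We have $\rho_{ji}\le\max\{1,\tau_i-\tau_j\}$. If $j\le i-2$ and $x=\tau_i-\tau_{i-1}$, then $x\le\tau_i-\tau_j$, so also
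$$\rho_{j,i-1}\,\rho_{i-1,i}\le\max\Big\{1,\frac{\tau_i-\tau_j}{1+x}\Big\}\max\{1,x\}\le\max\{1,\tau_i-\tau_j\}.$$
Consequently $b_1\le\Phi_1(\tau_1)$, and $b_i\le\max_{j\le i-2}b_j\max\{1,\tau_i-\tau_j\}$ for $2\le i\le n-1$. By (\ref{amgm}) and induction, $b_i\le\Phi_{\lceil i/2\rceil}(\tau_i)$ for $i\le n-1$. Finally, $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$. $\Box$

\medskip
Next we build a matrix that has a bad row in every ordering. For an integer $m\ge1$ and a real $d\ge1$, the {\em tree matrix} $T(m,d)=I-Q$ is indexed by the nonempty binary words of length at most $m$. The empty word serves as the index $0$, and the words of length $m$ are the {\em leaves}. Let $v^-$ be the word $v$ with its last letter deleted, and $v'$ the word $v$ with its last letter changed. We set
$$q_{vv^-}=1/d,\qquad q_{vv'}=1-1/d,$$
and all other $q_{vw}$ are zero.

\begin{lm}\label{tree}
The matrix $T(m,d)$ belongs to $\DD$, and $\tau_v=kd$ for words $v$ of length $k$. Given any ordering, let $v_0=0$, and for $1\le k\le m$ let $v_k$ be the earlier of the two words $v$ with $v^-=v_{k-1}$. Then $g_{v_m}\le d^{-m}$, and $g_{v_m}>0$ only if $v_1\prec\dots\prec v_m$.
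\end{lm}

\noindent{\em Proof:} The stated vector $\tau$ is positive and satisfies $(I-Q)\tau=\one$, so $I-Q$ has a nonnegative inverse. Since $v_k\prec v_k'$, (\ref{gy}) gives $g_{v_k}=g_{v_{k-1}}/d$ if $v_{k-1}\prec v_k$, and $g_{v_k}=0$ otherwise. $\Box$

\medskip
We call $v_1,\dots,v_m$ the {\em bad path} of the ordering. To reach $\Psi(\kappa)$ exactly, we will mix two trees.

\begin{lm}\label{mix}
Let $\kappa\ge9/2$. There are integers $m_1,m_2\ge1$, reals $d_1,d_2\ge1$ and $s>\kappa-1$, and weights $\alpha_1,\alpha_2>0$ with sum $1$, such that $m_1d_1\le\kappa$, $m_2d_2\le\kappa$ and
$$\alpha_1m_1d_1+\alpha_2m_2d_2=\kappa-1,\qquad
\alpha_1d_1^{-m_1}+\alpha_2d_2^{-m_2}=\frac{s-\kappa+1}{\Phi(s)} .$$
\end{lm}

\noindent{\em Proof:} The numbers $s_m=(m+1)(1+1/m)^m$ increase with $m$, and for $s>0$ we have $(s/(m+1))^{m+1}\ge(s/m)^m$ if and only if $s\ge s_m$. Hence, if $s_m\le s\le s_{m+1}$ and $d=s/(m+1)$, then $d\ge2$ and $\Phi(s)=d^{m+1}$. Writing $\theta_m(s)=ms/(m+1)$, we then have
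\begin{equation}\label{line}
md=\theta_m(s),\qquad d^{-m}=\frac{s-\theta_m(s)}{\Phi(s)} .
\end{equation}
The numbers $\theta_m(s_m)$ increase from $2$ to infinity, so there is $m\ge1$ with $\theta_m(s_m)\le\kappa-1<\theta_{m+1}(s_{m+1})$.

If $\kappa-1\le\theta_m(s_{m+1})$, choose $s\in[s_m,s_{m+1}]$ with $\theta_m(s)=\kappa-1$, and take $m_1=m_2=m$ and $\alpha_1=\alpha_2=1/2$.

Otherwise take $s=s_{m+1}$, $m_1=m$ and $m_2=m+1$. Then $\theta_m(s)<\kappa-1<\theta_{m+1}(s)$, and we choose the weights so that $\alpha_1\theta_m(s)+\alpha_2\theta_{m+1}(s)=\kappa-1$. Here $\theta_{m+1}(s)\le\kappa$. Indeed, for $m=1$ it equals $9/2$, and for $m\ge2$
$$\theta_{m+1}(s)-\theta_m(s)=\frac{s_{m+1}}{(m+1)(m+2)}<\frac{\e}{m+1}<1 .$$

In both cases put $d_1=s/(m_1+1)$ and $d_2=s/(m_2+1)$, and apply (\ref{line}). $\Box$

\medskip
\noindent{\em Proof of Theorem \ref{upper}:} In both parts we build the ordering one index at a time. Let $S$ be the set of indices already placed; initially $S=\{0\}$.

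(a) Place next an index $k\notin S$ for which $\sum_{j\in S}q_{kj}g_j$ is largest. By (\ref{gy}), this sum is $g_k$. Updating the sums takes $O(n)$ operations per step.

For the analysis, label the indices as in Lemma~\ref{b}, and suppose that $g_j\ge1/b_j$ for all $j\in S$. If $i$ is the smallest index outside $S$, then
$$g_k\ge\sum_{j\in S}q_{ij}g_j\ge\sum_{j<i}\frac{q_{ij}}{b_j}\ge\frac1{b_i}\ge\frac1{b_k}.$$
By induction,
\begin{equation}\label{margin}
\min_{i\in N}g_i\ge1/\Phi_{\lfloor n/2\rfloor}(\kappa).
\end{equation}
Since $y_i\le\mu(A)$ by (\ref{sandwich}), part (a) follows.

(b) Let $C=\Psi(\kappa)\mu(A)$ and $w_i=Cg_i-y_i$. It suffices to find an ordering in which all $w_i\ge0$. Place next an index $k\notin S$ for which $\sum_{j\in S}q_{kj}w_j-c_k$ is largest. By (\ref{gy}), this number is $w_k$. For $s\ge0$ and $0\le j\le n$ put
$$\lambda(s)=C/\Phi(s),\qquad u_j(s)=\lambda(s)(s-\tau_j)-t_j .$$
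We claim that every placed index $j$ satisfies
\begin{equation}\label{inv}
w_j\ge\max\{0,u_j(s)\}\qquad\mbox{for all }s\ge0 .
\end{equation}
For $j=0$ this holds because $w_0=C$ and $\Phi(s)\ge s$. Assume it for all $j\in S$, and let $k$ be the next index.

Fix $s$, and let $i\notin S$ maximize $u_i(s)$. By (\ref{drift}), $\sum_{j=0}^nq_{ij}u_j(s)=u_i(s)+\lambda(s)+c_i$. Hence
$$w_k\ge\sum_{j\in S}q_{ij}u_j(s)-c_i
=\lambda(s)+u_i(s)-\sum_{j\notin S}q_{ij}u_j(s)
\ge\lambda(s)+u_i(s)\sum_{j\in S}q_{ij}.$$
Since $u_i(s)\ge u_k(s)$ and the last sum lies in $[0,1]$, we obtain
\begin{equation}\label{step}
w_k\ge\lambda(s)+\min\{0,u_k(s)\}\qquad\mbox{for all }s\ge0 .
\end{equation}

First take $s=\kappa-1+d$, where $d$ attains the minimum in $\Psi(\kappa)$. Then $\lambda(s)=\mu(A)/d$, and $\tau_k\le\kappa$ gives $\lambda(s)+u_k(s)\ge\lambda(s)d-t_k\ge0$. So $w_k\ge0$ by (\ref{step}).

Now suppose that $u_k(r)>0$ for some $r$. Since $u_k(0)<0$, there is $s\in(0,r)$ with $u_k(s)=0$, that is, $\lambda(s)(s-\tau_k)=t_k>0$. Using $\lambda(r)\le\lambda(s)$, then (\ref{amgm}), and then (\ref{step}), we find
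$$u_k(r)=\lambda(r)(r-s)+\lambda(r)(s-\tau_k)-t_k\le\lambda(r)(r-s)\le\lambda(s)\le w_k .$$
This proves (\ref{inv}) for $k$, and completes the induction. $\Box$

\medskip
\noindent{\em Proof of Theorem \ref{main}:} Theorem~\ref{upper} gives $W_{\beta_1}\le\Phi$ and $W_{\beta_K}\le\Psi$. Part (c) follows from (a), (b) and Lemma~\ref{phi}. So only the lower bounds remain.

(a) Write $\Phi(\kappa)=d^m$ with $d=\kappa/m\ge1$, and let $A=T(m,d)\oplus[1/\kappa]$. Then $\kappa(A)=\mu(A)=\kappa$. In every ordering, the added index has $y=\kappa$, and some leaf has $g\le d^{-m}$ by Lemma~\ref{tree}. Hence $\beta_1(PAP^T)\ge\Phi(\kappa)\mu(A)$ for all $P$.

For $\beta_2$, take $A=\left[\begin{smallmatrix}1&0\\-M&M\end{smallmatrix}\right]$ with $M\ge1$. Here $\kappa(A)=2$ and $\mu(A)\le2$. Only the given ordering yields a Nekrasov matrix, and $\beta_2(A)=M+1$ is unbounded.

(b) Take the numbers from Lemma~\ref{mix}, and put
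$$f_1=d_1^{-m_1},\qquad f_2=d_2^{-m_2},\qquad
\Gamma=\frac1{\alpha_1f_1+\alpha_2f_2}=\frac{\Phi(s)}{s-\kappa+1}\ge\Psi(\kappa).$$
Both $1/(\alpha_1f_1)$ and $1/(\alpha_2f_2)$ exceed $\Gamma$, so there is an integer $p\ge1$ with
\begin{equation}\label{copies}
\frac{1-\alpha_2^p}{\alpha_1(f_1+\alpha_2^p)}\ge\Gamma,\qquad
\frac{1-\alpha_1^p}{\alpha_2(f_2+\alpha_1^p)}\ge\Gamma .
\end{equation}

Let $\eta>0$, and start from the matrix $\eta^{-1}\big(T(m_1,d_1)\oplus T(m_2,d_2)\big)$. For each leaf $\ell_1$ of the first tree and each leaf $\ell_2$ of the second, attach $p$ new indices. The row of a new index has $1$ on the diagonal, $-\alpha_1$ in column $\ell_1$ and $-\alpha_2$ in column $\ell_2$. All other new entries are zero. The resulting matrix $A$ is block triangular and belongs to $\DD$. On the trees, $\tau\le\kappa$ and $t=\eta\tau$. At the new indices, $\tau=\kappa$ and $t=1+\eta(\kappa-1)$. Thus
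$$\kappa(A)=\kappa,\qquad\mu(A)\le1+\eta\kappa .$$
We will show that $\beta(PAP^T)\ge\Gamma$ for every $P$. Letting $\eta\to0$ then gives $W_\beta(\kappa)\ge\Gamma$.

We may assume that $PAP^T$ is a Nekrasov matrix. By Lemma~\ref{tree}, the bad paths of both trees are increasing in $\prec$. Let $\ell_1,\ell_2$ be their leaves; by symmetry we may assume $\ell_1\prec\ell_2$. Let $\sigma_1\prec\dots\prec\sigma_p$ be the indices attached to this pair of leaves. Since $g_{\sigma_1}>0$, we have $\ell_1\prec\sigma_1$.

We form a matrix $B$ from $PAP^T$ by moving some entries above the diagonal to other positions above the diagonal in the same row. This preserves $D$, $L$ and $|U|\one$. Therefore $B=\langle B\rangle$ is a Nekrasov matrix, the vector $x=B^{-1}\one$ is nonnegative, and
$$\beta(PAP^T)=\beta(B)\ge\max_ix_i .$$
If an index $\sigma$ comes after the leaf of a bad path $v_1,\dots,v_m$, we can {\em redirect the path to $\sigma$} by moving each entry $(v_k,v_k')$ to the position $(v_k,\sigma)$. With $x_0=0$, this gives $x_{v_k}\ge x_{v_{k-1}}/d+(1-1/d)x_\sigma$, and hence
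\begin{equation}\label{redirect}
x_{v_m}\ge(1-d^{-m})\,x_\sigma .
\end{equation}

If $\ell_2\prec\sigma_p$, redirect both bad paths to $\sigma_p$. By (\ref{redirect}),
$$x_{\sigma_p}=1+\alpha_1x_{\ell_1}+\alpha_2x_{\ell_2}\ge1+(1-1/\Gamma)\,x_{\sigma_p},$$
so $x_{\sigma_p}\ge\Gamma$.

If $\sigma_p\prec\ell_2$, redirect the first bad path to $\sigma_1$, and for each $k<p$ move the entry $(\sigma_k,\ell_2)$ to the position $(\sigma_k,\sigma_{k+1})$. Then
$$x_{\sigma_k}\ge1+\alpha_1(1-f_1)x_{\sigma_1}+\alpha_2x_{\sigma_{k+1}},$$
where the last term is omitted for $k=p$. Successive substitution gives
$$x_{\sigma_1}\ge\frac{1-\alpha_2^p}{\alpha_1}\big(1+\alpha_1(1-f_1)x_{\sigma_1}\big)
\ge\frac{1-\alpha_2^p}{\alpha_1}+(1-f_1-\alpha_2^p)\,x_{\sigma_1},$$
so $x_{\sigma_1}\ge\Gamma$ by (\ref{copies}).

Thus $W_\beta(\kappa)\ge\Gamma\ge\Psi(\kappa)$ for every lumped bound. Taking $\beta=\beta_K$ shows that $W_{\beta_K}(\kappa)=\Gamma=\Psi(\kappa)$. $\Box$

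\medskip
\noindent{\em Proof of Theorem \ref{fixed}:} If $|D|=I$, then $\kappa(A)=\mu(A)$, and (\ref{gy}) gives $y_i\le n$ in every ordering. The upper estimate in (\ref{two}), for both $\beta_1$ and $\beta_K$, now follows from (\ref{margin}).

For the lower estimate, split $2m$ indices into pairs $X_1,\dots,X_m$, and let $i'$ be the partner of $i$. Put $q_{ii'}=1-1/d$. Put $q_{i0}=1/d$ for $i\in X_1$, and $q_{ij}=1/(2d)$ for $i\in X_k$, $j\in X_{k-1}$, $k\ge2$. Let $A=I-Q$, with a diagonal block $[1]$ added if $n$ is odd. Then $\tau=kd$ on $X_k$, so $A\in\DD$ and $\mu(A)=\kappa$.

Fix any ordering. Let $G_k$ be the mean of $g$ over $X_k$, and let $G_0=1$. If $X_k=\{a,b\}$ with $a\prec b$, then
$$g_a\le\frac{G_{k-1}}d,\qquad g_b\le\Big(2-\frac1d\Big)\frac{G_{k-1}}d,\qquad y_a\ge1,\qquad y_b\ge2-\frac1d .$$
Hence $G_k\le G_{k-1}(3d-1)/(2d^2)$, and both indices of $X_m$ have $y/g\ge d/G_{m-1}$. This proves (\ref{two}).

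The left side of (\ref{two}) is at least $(2/3)^{m-1}(\kappa/m)^m$, so (\ref{asym}) needs only a matching upper estimate for $F_n$. Let $n=2m$. Take a sequence $\kappa\to\infty$, and matrices as in the definition of $F_n(\kappa)$, along which $\kappa^{-m}\min_P\beta_K(PAP^T)$ tends to $\limsup\kappa^{-m}F_n(\kappa)>0$. Passing to a subsequence, assume that $Q\to Q_\infty$. Below, $\kappa$ is large and $\gamma$ denotes positive constants independent of $\kappa$. Since $y_i\le n$,
\begin{equation}\label{small}
\min_ig_i=O(\kappa^{-m})\quad\mbox{in every ordering.}
\end{equation}

{\em Step 1: the indices form pairs.} By the matrix-tree theorem (see \cite{Ch}), $\det(I-Q)$ is the sum of the products $\prod_{i\in N}q_{i\pi(i)}$ over all maps $\pi:N\to N\cup\{0\}$ without cycles. For such a map, take an ordering with $\pi(i)\prec i$ for all $i$. In this ordering every $g_i$ is at least the product. So $\det(I-Q)=O(\kappa^{-m})$ by (\ref{small}).

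Every eigenvalue of $I-Q$ has modulus at least $1/\kappa$. Hence $1$ is an eigenvalue of $Q_\infty$ of algebraic multiplicity at least $m$. By the Perron--Frobenius theorem, this multiplicity is the number of stochastic irreducible diagonal blocks in the Frobenius normal form of $Q_\infty$. The diagonal is zero, so each such block has order at least $2$. Therefore $N$ splits into $m$ pairs $\{i,i'\}$ with $q_{ii'}\to1$ for all $i$.

{\em Step 2: the pairs form a chain.} Write $q(X,Y)=\sum_{i\in X,j\in Y}q_{ij}$ and $X_0=\{0\}$. If $R\subseteq N$ is nonempty and $i\in R$ minimizes $\tau_i$, then (\ref{drift}) gives $\sum_{j\notin R}q_{ij}\ge1/\kappa$, where the sum includes $j=0$. So we can label the pairs successively as $X_1,\dots,X_m$ in such a way that for each $k$ there is $l(k)<k$ with $q(X_k,X_{l(k)})\ge1/(m\kappa)$.

For any choice of numbers $l(k)<k$, order the pairs by their labels, and in $X_k$ place first an index with the largest entry $q_{ij}$, $j\in X_{l(k)}$. As $q_{ii'}\ge1/2$, this gives
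$$\min_{X_k}g\ge\tfrac18\,q(X_k,X_{l(k)})\min_{X_{l(k)}}g .$$
If the choice made above had $l(k)\le k-2$ for some $k$, we would get $\min_ig_i\ge\gamma\kappa^{1-m}$, contrary to (\ref{small}). Hence
$$\varepsilon_k:=q(X_k,X_{k-1})\ge1/(m\kappa),\qquad k=1,\dots,m.$$
Now changing a single $l(k)$ to a value $l\le k-2$ gives $\min_ig_i\ge\gamma\min\{\kappa^{1-m},\,q(X_k,X_l)\kappa^{2-m}\}$. By (\ref{small}), $q(X_k,X_l)=O(\kappa^{-2})$ whenever $l\le k-2$.

{\em Step 3: the product of the $\varepsilon_k$.} Let $\nu$ be the row of $(I-Q)^{-1}$ with an index $i_0\in X_m$. Then $\nu\ge0$, $\sum_i\nu_i\le\kappa$ and $\nu_j=\delta_{i_0j}+\sum_i\nu_iq_{ij}$. In particular $\nu_{i'}\ge(1-o(1))\nu_i$. Summing these equations over $j\in R=X_k\cup\dots\cup X_m$ and using Step 2, we get
$$1\le\sum_{i\in R}\nu_i\sum_{j\notin R}q_{ij}\le(1+o(1))\frac{\varepsilon_k}2\sum_{i\in X_k}\nu_i+O(\kappa^{-1}).$$
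Thus $\sum_k2/\varepsilon_k\le(1+o(1))\kappa$, and by the inequality of the means
\begin{equation}\label{prod}
(\varepsilon_1\cdots\varepsilon_m)^{-1}\le(1+o(1))\Big(\frac\kappa{2m}\Big)^m .
\end{equation}

{\em Step 4: the ordering.} We place $X_1,\dots,X_m$ in turn. When $X_k=\{a,b\}$ is reached, put $\xi_i=\sum_{j\in X_{k-1}}q_{ij}g_j$ for $i\in X_k$, and $\Xi_k=\xi_a+\xi_b$. Thus $\Xi_1=\varepsilon_1$. If $a$ is placed first, then
$$g_a\ge\xi_a,\qquad g_b\ge(1-o(1))\Xi_k,\qquad y_a\le1+o(1),\qquad y_b\le2+o(1).$$
For $k<m$ let $\omega_j=\sum_{i\in X_{k+1}}q_{ij}$, so that $\omega_a+\omega_b=\varepsilon_{k+1}$. With $a$ first,
$$\Xi_{k+1}=\omega_ag_a+\omega_bg_b\ge(1-o(1))(\varepsilon_{k+1}\Xi_k-\omega_a\xi_b).$$
We can name the two indices so that
$$\omega_a\xi_b\le\tfrac14\varepsilon_{k+1}\Xi_k\qquad\mbox{and}\qquad\xi_a\ge\kappa^{-1/2}\Xi_k .$$
Indeed, if one index has $\xi<\kappa^{-1/2}\Xi_k$, call it $b$. Otherwise the second condition holds for both namings, and the first holds for at least one, because $(\omega_a\xi_b)(\omega_b\xi_a)\le(\varepsilon_{k+1}\Xi_k/4)^2$.

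Placing $a$ first gives $\Xi_{k+1}\ge(3/4-o(1))\varepsilon_{k+1}\Xi_k$. In particular $\Xi_k\ge\gamma\kappa^{-k}$, so $y/g=O(\kappa^{m-1/2})$ on $X_1,\dots,X_{m-1}$. In $X_m$, place first an index with $\xi\ge\Xi_m/2$. By (\ref{prod}), both indices of $X_m$ then satisfy
$$\frac yg\le\frac{2+o(1)}{\Xi_m}\le(2+o(1))\Big(\frac43\Big)^{m-1}\Big(\frac\kappa{2m}\Big)^m
=(1+o(1))\Big(\frac23\Big)^{m-1}\Big(\frac\kappa m\Big)^m .$$
This proves (\ref{asym}). $\Box$

\medskip
The values of $W_{\beta_1}$, $W_{\beta_2}$ and $W_{\beta_K}$ in Theorem~\ref{main} stay the same if $\DD$ is replaced by the class of SDD matrices. To see this, replace each example $A$ by $A+\varepsilon I$. This does not increase $\kappa(A)$, and in every ordering the three bounds tend to their values for $A$, finite or not, as $\varepsilon\to0$.

On the other hand, Theorem~\ref{upper} has no analogue for all Nekrasov matrices. For $0<\varepsilon<1$, the Nekrasov matrix
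$$\left[\begin{array}{ccc}4&-1&-1\\ \varepsilon-2&1&0\\-1&0&1\end{array}\right]$$
has $\|A^{-1}\|_\infty\le\|A^{-1}D\|_\infty\le13$. A reordering of it is a Nekrasov matrix only if the first row stays first. Replacing that row by $(4,-2,0)$ shows that every lumped bound is at least $2/\varepsilon$ in every ordering.

\section{Numerical examples}

For $\kappa=5$, the example in the proof of Theorem~\ref{main}(a), multiplied by $5$, is
$$A=\left[\begin{array}{rrrrrrr}
5&-3&0&0&0&0&0\\
-3&5&0&0&0&0&0\\
-2&0&5&-3&0&0&0\\
-2&0&-3&5&0&0&0\\
0&-2&0&0&5&-3&0\\
0&-2&0&0&-3&5&0\\
0&0&0&0&0&0&1
\end{array}\right].$$
Here $\|A^{-1}\|_\infty=1$ and $\beta_1(A)=6.25$, and none of the $5040$ orderings gives a smaller value of $\beta_1$. The next table lists some exact worst-case factors, rounded. Its third column is the least factor that any lumped bound can have.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
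$\kappa$ & $W_{\beta_1}=\Phi(\kappa)$ & $W_{\beta_K}=\Psi(\kappa)$ & ratio\\\hline
5 & 6.25 & 4.142 & 1.509\\\hline
10 & 39.06 & 27 & 1.447\\\hline
20 & 1554.3 & 1085.4 & 1.432\\\hline
50 & $9.70\cdot10^7$ & $6.74\cdot10^7$ & 1.439\\\hline
\end{tabular}
\end{center}

The test matrices $A_1,\dots,A_5$ of \cite{CDDL} belong to $\DD$. For them, the ordering of Theorem~\ref{upper}(a) gives the following values. The second and third columns are taken from \cite{CDDL}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Matrix & $\|A^{-1}\|_\infty$ & $\beta_1$, given ordering & greedy ordering & $\beta_1$, greedy ordering\\\hline
$A_1$ & 0.1921 & 0.3805 & $2,3,4,1$ & 0.2905\\\hline
$A_2$ & 0.2390 & 0.8848 & $1,2,4,3$ & 0.7974\\\hline
$A_3$ & 0.8759 & 1.8076 & $3,2,1,4$ & 1.7619\\\hline
$A_4$ & 0.2707 & 0.6200 & $2,4,1,3$ & 0.3627\\\hline
$A_5$ & 1.1519 & 1.4909 & $2,1,3$ & 1.5167\\\hline
\end{tabular}
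\end{center}

The last row shows that the greedy ordering, although optimal in the worst case, need not be the best one for a particular matrix.

Finally, taking $d=3$ in (\ref{two}) gives matrices of order $2m$ with $\|A^{-1}\|_\infty=3m$ and $\beta_*(A)\ge3\,(9/4)^{m-1}$. So the loss remains exponential in $\kappa$ when all permutations are combined. We have not determined the exact exponential rate for $\beta_*$ over all orders. By Theorems~\ref{upper} and~\ref{fixed}, it lies between $\frac13\ln\frac94=0.270\ldots$ and $1/\e=0.367\ldots$

\begin{thebibliography}{99}

\bibitem{Az} P. Azimzadeh, A fast and stable test to check if a weakly diagonally dominant matrix is a nonsingular M-matrix, Math. Comp. 88 (2019) 783--800; arXiv:1701.06951.

\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{Ch} S. Chaiken, A combinatorial proof of the all minors matrix tree theorem, SIAM J. Algebraic Discrete Methods 3 (1982) 319--329.

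\bibitem{CDDL} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v cki, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219 (2013) 5020--5024; arXiv:1112.5868.

\bibitem{CKN} L. Cvetkovi\'c, V. Kosti\'c, M. Nedovi\'c, Generalizations of Nekrasov matrices and applications, Open Math. 13 (2015) 96--105.

\bibitem{K13} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in the infinity norm, J. Math. Sci. (N.Y.) 199 (2014) 432--437.

\bibitem{K19} L.Yu. Kolotilina, Nekrasov type matrices and upper bounds for their inverses, Zap. Nauchn. Sem. POMI 482 (2019) 169--183.

\bibitem{LPGL} C. Li, H. Pei, A. Gao, Y. Li, Improvements on the infinity norm bound for the inverse of Nekrasov matrices, Numer. Algorithms 71 (2016) 613--630; arXiv:1408.5180.

\bibitem{MLG} H.B. McMahan, M. Likhachev, G.J. Gordon, Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees, in: Proc. 22nd International Conference on Machine Learning, 2005, pp. 569--576.

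\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019) 119--127.

\bibitem{QK} T. Quatmann, J.-P. Katoen, Sound value iteration, in: Computer Aided Verification, 2018; arXiv:1804.05001.

\bibitem{Szulc} T. Szulc, Some remarks on a theorem of Gudkov, Linear Algebra Appl. 225 (1995) 221--235.

\bibitem{WG} Y. Wang, L. Gao, An improvement of the infinity norm bound for the inverse of $\{P_1,P_2\}$-Nekrasov matrices, J. Inequal. Appl. (2019), doi:10.1186/s13660-019-2134-3.

\end{thebibliography}

\end{document}
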